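\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\begin{center}
{\Large\textbf{A proof by one identity of an upper bound for the fourth central moment on a finite interval}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip
\noindent\textbf{Abstract.} For a random variable in a finite interval, not concentrated on the end points, Sharma, Kumar, Saini and Kapoor bound the fourth central moment in terms of the first three moments and the end points. We prove their theorem by averaging one fixed nonnegative polynomial in two variables. The identity used is a case of the classical Lagrange identity. The proof needs no minimization, no matrices and no quoted inequality, and it gives the exact remainder and all cases of equality. We also give a short proof of their reverse of Pearson's inequality, for positive variance, and apply it to Hermitian matrices and to polynomials with real roots.

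\medskip
\noindent\textbf{AMS classification.} 60E15, 15A42, 12D10

\section{Introduction}

Let $X$ be a random variable with values in a finite interval $[m,M]$. Its mean and central moments are
\begin{equation}
\mu_1'=\E X,\qquad \mu_r=\E(X-\mu_1')^r,
\end{equation}
and throughout we write
\begin{equation}
v=(\mu_1'-m)(M-\mu_1'),\qquad s=m+M-2\mu_1'.
\end{equation}
The variance satisfies $\mu_2\le v$; see Bhatia and Davis \cite{BD}. For $\mu_2>0$, Pearson's inequality \cite{P} states that
\begin{equation}\label{pearson}
\Delta:=\mu_4-\mu_2^2-\frac{\mu_3^2}{\mu_2}\ge 0 .
\end{equation}
In the other direction, the main theorem of Sharma, Kumar, Saini and Kapoor \cite[Theorem 2.2]{SKSK} says that for $\mu_2\ne v$,
\begin{equation}\label{main}
\mu_4\le v\mu_2+s\mu_3-\frac{(\mu_3-s\mu_2)^2}{v-\mu_2}.
\end{equation}

The proof in \cite{SKSK} averages a quartic with a free double root $\gamma$, collects the result as a quadratic in $\gamma$, finds the best $\gamma$ and substitutes it. Sharma, Devi and Kumari \cite[Theorem 2.3 and Section 3]{SDK} recover the bound from a theorem on positive linear maps. In the scalar case, their argument shows that the Hankel matrix of moments with weight $(x-m)(M-x)$ is positive semidefinite and then passes to a Schur complement. This matrix condition is classical in the moment problem for an interval; see \cite{DS,KS}. In order two it is the Cauchy--Schwarz inequality with the same weight.

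Both proofs have two stages: a quadratic form is shown to be nonnegative, and \eqref{main} is then extracted from it. We keep the weight but do without the quadratic form, by writing the gap in \eqref{main} directly as the mean of a nonnegative quantity. The device is not new. It is Lagrange's identity, familiar from a standard proof of the Cauchy--Schwarz inequality, and it is the case of order two of the formulas of Heine and Andr\'eief; see \cite{F}. The earlier proofs are already short, and the saving is only the second stage. A reader who takes the determinant criterion for semidefinite matrices for granted will find the matrix proof about as short as ours.

We prove \eqref{main}, with its remainder and cases of equality, in Theorem 2.1. The upper bounds for $\Delta$, which \cite{SKSK} deduces from \eqref{main} by maximizing over $\mu_3$ and then $\mu_2$, are obtained without \eqref{main} and without calculus (Theorem 2.2 and Corollary 2.3). Consequences for the spread of a Hermitian matrix and the span of a polynomial with real roots are noted in Theorems 3.1 and 4.1.

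\section{Main results}

The distribution of $X$ is arbitrary, so the discrete and continuous cases are treated together. Put $Y=X-\mu_1'$ and
\begin{equation}\label{W}
W=(X-m)(M-X)=v+sY-Y^2\ge 0 .
\end{equation}

\noindent\textbf{Theorem 2.1.} Let $X$ take values in $[m,M]$, and suppose that $\mu_2\ne v$. Then \eqref{main} holds.

\medskip
\noindent\textbf{Proof.} Since $\E Y=0$, we read off from \eqref{W} that
\begin{equation}\label{three}
\E W=v-\mu_2,\qquad \E(WY)=s\mu_2-\mu_3,\qquad \E(WY^2)=v\mu_2+s\mu_3-\mu_4 .
\end{equation}
Let $(\widetilde Y,\widetilde W)$ be an independent copy of $(Y,W)$. Expanding the square gives
\begin{equation}\label{id}
0\le \tfrac12\,\E\bigl[W\widetilde W(Y-\widetilde Y)^2\bigr]
=(v-\mu_2)(v\mu_2+s\mu_3-\mu_4)-(s\mu_2-\mu_3)^2 .
\end{equation}
Divide by $v-\mu_2=\E W>0$. \ $\blacksquare$

\medskip
The identity in \eqref{id} holds for $\mu_2=v$ as well. For $\mu_2\neq v$ it gives the remainder in \eqref{main}. For instance, if $X$ takes the values $x_1,\dots,x_n$ with probabilities $p_1,\dots,p_n$, the right side of \eqref{main} exceeds $\mu_4$ by exactly
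\begin{equation*}
\frac{1}{v-\mu_2}\sum_{i<j}p_ip_j\,(x_i-m)(M-x_i)\,(x_j-m)(M-x_j)\,(x_i-x_j)^2 .
\end{equation*}

\emph{For $\mu_2\ne v$, equality holds in \eqref{main} if and only if the support of $X$ has exactly one point in $(m,M)$.} Indeed, there is at least one such point because $\E W>0$. If there is only one, then $W\widetilde W(Y-\widetilde Y)^2=0$ almost surely. If there are two, then with positive probability $X$ and its copy fall in disjoint neighbourhoods of them inside $(m,M)$, and the product is positive there. In the case of equality, \eqref{three} shows that the interior point is
\begin{equation*}
\xi=\mu_1'+\frac{s\mu_2-\mu_3}{v-\mu_2}.
\end{equation*}
This is the three-point example of \cite{SKSK}, where the term $\mu_1'$ is omitted from the formula for the middle point.

\medskip
\noindent\textbf{Remark.} It is the second variable that makes the parameter unnecessary. Let $g\not\equiv0$ be a polynomial of degree at most four, nonnegative on $[m,M]$. If $\E g(X)=0$ for a distribution with support $\{m,\xi,M\}$, $m<\xi<M$, then $g$ vanishes at $m$ and $M$ and has a double zero at $\xi$. So $g$ is a multiple of $(x-m)(M-x)(x-\xi)^2$. A sharp bound obtained by averaging a quartic in one variable therefore requires a quartic fitted to the distribution. In \eqref{id}, the polynomial $(x-m)(M-x)(y-m)(M-y)(x-y)^2$ serves for all distributions on $[m,M]$.

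\medskip
We next prove the reverse of Pearson's inequality given in \cite[(2.14)]{SKSK}. It can also be read from the product formulas for Hankel determinants in terms of canonical moments \cite{DS}. Here we use only the orthogonal polynomial of degree two.

\medskip
\noindent\textbf{Theorem 2.2.} Let $X$ take values in $[m,M]$, and suppose that $\mu_2>0$. Then
\begin{equation}\label{rev}
0\le\Delta\le\frac{(M-m)^2}{4}\,\mu_2\Bigl(1-\frac{\mu_2}{v}\Bigr).
\end{equation}

\noindent\textbf{Proof.} Let $P=Y^2-(\mu_3/\mu_2)Y-\mu_2$ and $Z=X-(m+M)/2$. Since $\E P=\E(PY)=0$, every monic quadratic $Q$ in $Y$ satisfies $\E(PQ)=\E(PY^2)=\Delta$. The choice $Q=P$ gives $\Delta=\E P^2\ge0$. The choices $Q=-W$ and $Q=YZ$, with the Cauchy--Schwarz inequality, give
\begin{equation}\label{cs}
\Delta^2\le(v-\mu_2)\,\E(P^2W),\qquad \Delta^2\le\mu_2\,\E(P^2Z^2).
\end{equation}
If $\Delta=0$, then \eqref{rev} follows from $v-\mu_2=\E W\ge0$. Otherwise \eqref{cs} shows that $v>\mu_2$. As $W+Z^2=(M-m)^2/4$, it also yields
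\begin{equation*}
\Delta^2\Bigl(\frac1{v-\mu_2}+\frac1{\mu_2}\Bigr)\le\E\bigl[P^2(W+Z^2)\bigr]=\frac{(M-m)^2}{4}\,\Delta ,
\end{equation*}
which is \eqref{rev}. \ $\blacksquare$

\medskip
Corollaries 2.3--2.5 of \cite{SKSK} now follow together.

\medskip
\noindent\textbf{Corollary 2.3.} If $X$ takes values in $[m,M]$ and $\mu_2>0$, then
\begin{gather}
\mu_2\Delta\le\frac{v^2(M-m)^2}{27}\le\frac{(M-m)^6}{432},\label{c1}\\
\Delta\le\frac{v(M-m)^2}{16}\le\frac{(M-m)^4}{64},\label{c2}\\
\frac{\mu_4}{\mu_2^2}-\frac{\mu_3^2}{\mu_2^3}\le\frac{(M-m)^2}{4\mu_2}.\label{c3}
\end{gather}

\noindent\textbf{Proof.} Write $\mu_2=tv$ with $0<t\le1$. The arithmetic--geometric mean inequality gives
\begin{equation*}
t^2(1-t)\le\frac4{27},\qquad t(1-t)\le\frac14,\qquad v\le\frac{(M-m)^2}{4}.
\end{equation*}
Inserting these in \eqref{rev} proves \eqref{c1} and \eqref{c2}. The last of the three also turns \eqref{rev} into $\Delta+\mu_2^2\le\mu_2(M-m)^2/4$, which is \eqref{c3}. \ $\blacksquare$

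\section{Bounds for the spread of a Hermitian matrix}

The spread $\operatorname{spd}(A)$ of a Hermitian matrix $A$ is the difference between its largest and smallest eigenvalues. In \cite[Theorem 3.1]{SKSK}, the inequality \eqref{c1} is carried over to matrices by the spectral theorem. Carrying over \eqref{c3} in the same way gives that bound with an intermediate term.

\medskip
\noindent\textbf{Theorem 3.1.} Let $\varphi$ be a positive unital linear functional on the $n\times n$ complex matrices, let $A$ be Hermitian, and put $B=A-\varphi(A)I$. If $\varphi(B^2)>0$, then
\begin{align}
\operatorname{spd}(A)^2&\ge4\left(\frac{\varphi(B^4)}{\varphi(B^2)}-\frac{\varphi(B^3)^2}{\varphi(B^2)^2}\right)\notag\\
&\ge\Bigl(432\bigl(\varphi(B^2)\varphi(B^4)-\varphi(B^2)^3-\varphi(B^3)^2\bigr)\Bigr)^{1/3}.
\end{align}

\noindent\textbf{Proof.} Let $A=\sum_i\lambda_iP_i$ be the spectral decomposition, and let $X$ take the value $\lambda_i$ with probability $\varphi(P_i)$. Then $\mu_r=\varphi(B^r)$, and we may take $M-m=\operatorname{spd}(A)$. The first inequality is \eqref{c3}. The middle expression equals $4\Delta/\mu_2+2\mu_2+2\mu_2$, which is at least $3(16\mu_2\Delta)^{1/3}=(432\mu_2\Delta)^{1/3}$ by the arithmetic--geometric mean inequality. \ $\blacksquare$

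\section{A bound for the span of a polynomial}

For a polynomial $f$ whose roots are all real, let $\operatorname{spn}(f)$ be the difference between the largest and smallest roots.

\medskip
\noindent\textbf{Theorem 4.1.} Let $f(x)=x^n+a_2x^{n-2}+a_3x^{n-3}+\dots+a_n$ have only real roots, where $n\ge4$ and $a_2\ne0$. Then
\begin{equation}\label{span}
\operatorname{spn}(f)^2\ge-4a_2+\frac{8a_4}{a_2}-\frac{9a_3^2}{a_2^2}.
\end{equation}

\noindent\textbf{Proof.} Let $X$ be uniformly distributed on the roots, counted with multiplicity. By Newton's identities, $\mu_1'=0$ and
\begin{equation*}
n\mu_2=-2a_2,\qquad n\mu_3=-3a_3,\qquad n\mu_4=2a_2^2-4a_4 .
\end{equation*}
In particular $\mu_2>0$. Substitute these values in \eqref{c3} and multiply by $4\mu_2$. \ $\blacksquare$

\medskip
By the last step in the proof of Theorem 3.1, the bound \eqref{span} is at least as strong as that of \cite[Theorem 4.2]{SKSK}.

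\medskip
\noindent\textbf{Example.} The quintic with real roots considered in \cite[Section 4]{SKSK} has, after translation, $a_2=-1060$, $a_3=14920$ and $a_4=12710$. The inequality \eqref{span} gives $\operatorname{spn}(f)\ge48.590$, against the value $48.435$ found there.

\end{document}
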